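# Empirical Estimates and the Wasserstein Limit Law on the Line: Exact Rates Beyond the Berry–Esseen Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of an empirical optimal value can be bounded by a Wasserstein distance. For one random factor this distance, multiplied by $\sqrt N$, has a limit law if $\int\sqrt{F(1-F)}\,dz<\infty$. We study the Kolmogorov distance $\Delta_N$ to this law under that condition, for independent samples from an absolutely continuous $F$.

If $1/\sqrt{F(1-F)}$ is integrable over $\{0<F<1\}$, then $\Delta_N=O(1/N)$, although the $\mathcal L_1$ norm is not smooth. If the density is also positive almost everywhere on that set, this order is exact. For every $\beta\in(\frac12,1)$ we characterize the distributions with $\Delta_N=O(N^{-\beta})$; all of them have bounded support. We also find the leading error term for regular tails with all moments finite. For the normal distribution its order is $(N\log N)^{-1/2}$.

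**Keywords:** Stochastic programming, empirical estimates, Wasserstein metric, $\mathcal L_1$ norm, convergence rate, lower bounds, distribution tails.

**JEL classification:** C44
**AMS classification:** 90C15, 60F05, 62G30

## 1. Introduction

A decision in economics or finance must often be taken when the distribution of a random factor $\xi$ is known only through data. Let $F$ be the distribution function of $\xi$, and let $F^N$ be the empirical distribution function of $N$ independent observations. The optimal value

$$\varphi(F)=\inf\{\mathbb E_F\,g_0(x,\xi)\mid x\in X\}$$

is then estimated by $\varphi(F^N)$. Suppose that $\xi$ is one-dimensional, the values are finite, and every $g_0(x,\cdot)$ is Lipschitz with constant $L$. Then

$$\sqrt N\,|\varphi(F)-\varphi(F^N)|\le L\,T_N,\qquad T_N=\sqrt N\int_{-\infty}^{\infty}|F^N(z)-F(z)|\,dz. \tag{1}$$

Houda and Kaňková [10] used (1) to relate convergence rates to the tails of $F$. They recalled the limit law of $T_N$, simulated it with the normal distribution as a benchmark, and doubted whether their samples were large enough to show it.

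Let $G_N$ be the distribution function of $T_N$, let $G$ be that of the limit, and put

$$\Delta_N=\sup_x|G_N(x)-G(x)|.$$

By (1), the interval $\varphi(F^N)\pm Lx/\sqrt N$ covers $\varphi(F)$ with probability at least $G(x)-\Delta_N$. Our aim is to find how far the limit theorem can be sharpened by a bound on $\Delta_N$.

For absolutely continuous $F$, the Berry–Esseen order $N^{-1/2}$ turns out not to be a barrier. The exact order is $1/N$ for a class that contains the uniform distribution (Theorem 12). However, any exponent above $\frac12$ requires a bounded support with enough mass near its ends (Theorem 13). For the normal benchmark, only a factor $\sqrt{\log N}$ is gained (Theorem 14 and Section 6).

## 2. Historical Survey

We begin with the results on the size of the error.

**Theorem 1** ([10, Theorem 18], one random factor). *Let $X$ be compact, let $g_0$ be uniformly continuous and Lipschitz as above, and let $F$ be absolutely continuous. If $\mathbb E|\xi|^r<\infty$ for some $r>2$, then $N^\beta|\varphi(F)-\varphi(F^N)|\to0$ in probability for $0<\beta<\frac12-\frac1r$.*

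**Theorem 2** ([3]; see [10, Proposition 8]). *If $J:=\int\sqrt{F(1-F)}\,dz<\infty$, then $T_N$ converges in distribution to $T=\int|B(F(z))|\,dz$, where $B$ is a Brownian bridge.*

**Remarks.**

1. Theorem 2 settles the order of the Wasserstein distance whenever a moment of order $r>2$ exists. Two-sided bounds on its mean are given in [5], and limit laws for weighted $\mathcal L_p$ norms in [6]. What remains to be improved is the accuracy of the limit law.

2. For bounded support, the Komlós–Major–Tusnády coupling [12] gives $\Delta_N=O(N^{-1/2}\log N)$. We know of no published bound $o(N^{-1/2})$. This includes uniform $F$, where $T_N$ is the $\mathcal L_1$ version of the Cramér–von Mises statistic (see [14] for its use in testing).

3. For the $\mathcal L_2$ version, approximation beyond $N^{-1/2}$ goes back to Götze [8], and the order $1/N$ is known. Expansions for smooth functionals and smooth $\omega$-statistics are in [9] and [4]. Their smoothness assumptions fail for the $\mathcal L_1$ norm. From this theory we borrow the cancellation of the third-order term for even functionals, and the splitting of a sum into independent blocks.

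4. We treat the corner of $|x|$ by an expansion familiar from Feynman integrals whose potentials are Fourier transforms of measures [2]. The form of Theorem 13 follows Ibragimov's criterion [11] for rates in the ordinary central limit theorem.

## 3. Definitions and Auxiliary Assertions

The following assumptions hold from now on.

- **B.1** The observations are independent, and $F$ has a density $f$.
- **B.2** $J<\infty$.

We take $N\ge6$ and write $h=N^{-1/2}$ and $\sigma(u)=\sqrt{u(1-u)}$. Positive constants $C,c$ may change from line to line. They may depend on $F$ and on fixed exponents, unless they are called absolute.

Let $U,U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Put

$$Y(u)=\mathbf 1\{U\le u\}-u,\qquad \alpha_N=h(Y_1+\dots+Y_N),$$

where $Y_i$ is defined from $U_i$ in the same way. Define a measure on $(0,1)$ by $\mu(A)=\operatorname{Leb}\{z:F(z)\in A\}$. Representing the observations as $F^{-1}(U_i)$, we have

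$$T_N=\int|\alpha_N|\,d\mu,\qquad T=\int|B|\,d\mu,\qquad J=\int\sigma\,d\mu.$$

The measure $\mu$ is finite exactly when the support of $F$ is bounded. By Minkowski's inequality, $\mathbb ET_N^2\le J^2$, and $T$ has all moments. We denote the characteristic functions of $T_N$ and $T$ by $\hat G_N$ and $\hat G$, and set

$$\delta_N=\mathbb ET-\mathbb ET_N,\qquad J(d)=\int_{\sigma^2\le d}\sigma\,d\mu .$$

Summation over the sets $\{2^{-j-1}<\sigma^2\le2^{-j}\}$ gives two elementary facts.

- **(T1)** Let $r>2$. If $\mathbb E|\xi|^r<\infty$, then $J(d)=O(d^{1/2-1/r})$ as $d\to0$. If $J(d)=O(d^\beta)$ for some $\beta>\frac12-\frac1r$, then $\mathbb E|\xi|^r<\infty$.
- **(T2)** For $\beta>\frac12$, the relation $J(d)=O(d^\beta)$ is equivalent to $\mu\{\sigma^2\le d\}=O(d^{\beta-1/2})$.

We shall use two known inequalities.

**Lemma 3.**

1. (Esseen; [13, Chapter V].) *Let $\tilde G$ have bounded variation, a bounded derivative, limits $0$ and $1$ at $\mp\infty$, and Fourier–Stieltjes transform $\tilde g$. Then*
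$$\sup|G_N-\tilde G|\le C\int_{-N}^N\frac{|\hat G_N(t)-\tilde g(t)|}{|t|}\,dt+\frac CN\sup|\tilde G'|.$$
2. ([1].) *Let $S$ be a sum of independent random vectors $X_i$ in a separable Banach space, with finite moments of order $r\ge2$. Then*
$$\mathbb E\big|\|S\|-\mathbb E\|S\|\big|^r\le C_r\Big[\Big(\sum\mathbb E\|X_i\|^2\Big)^{r/2}+\sum\mathbb E\|X_i\|^r\Big].$$

Next we describe the bias $\delta_N$. Let $S_{N,u}$ be binomial with parameters $N,u$, and let $\Pi_\lambda$ be Poisson with mean $\lambda$. Put

$$m_N(u)=\sqrt{2N/\pi}\,\sigma(u)-\mathbb E|S_{N,u}-Nu|,\qquad m(\lambda)=\sqrt{2\lambda/\pi}-\mathbb E|\Pi_\lambda-\lambda|.$$

Then

$$\delta_N=h\int m_N\,d\mu. \tag{2}$$

**Lemma 4.** *Let $\lambda=N\sigma^2(u)$. With absolute constants,*

$$m_N(u)\ge\sqrt{2\lambda/\pi}-2\lambda,\qquad |m_N(u)|\le C\min(\lambda^{1/2},\lambda^{-1/2}). \tag{3}$$

*If $\lambda\ge2$, $P_2(x)=x^2-x+\frac16$, and $\{\cdot\}$ is the fractional part, then*

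$$m_N(u)=\frac{P_2(\{Nu\})-\sigma^2(u)/6}{\sqrt{2\pi\lambda}}+O(\lambda^{-3/2}). \tag{4}$$

*If $N\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$, then $m_N(u)\to m(\lambda_0)$. In particular, $m$ also satisfies (3).*

*Proof.* Let $k=\lfloor Nu\rfloor$. De Moivre's formula (see [7]) states that

$$\mathbb E|S_{N,u}-Nu|=2(N-k)\,u\,P\{S_{N,u}=k\}.$$

For $\lambda\ge2$, Stirling's formula turns the right-hand side into

$$\sqrt{2\lambda/\pi}\,\Big(1-\frac{P_2(\{Nu\})}{2\lambda}+\frac1{12N}+O(\lambda^{-2})\Big).$$

This is (4). Together with $\mathbb E|S_{N,u}-Nu|\le\min(2\lambda,\sqrt\lambda)$, it gives (3). The last assertion follows from $m_N(u)=m_N(1-u)$ and the Poisson limit theorem, since the variances are bounded. ∎

The function $m$ changes sign infinitely often. The lower bounds in Theorems 13 and 14 rest on the positivity of its averages.

**Lemma 5.** *For $0\le\gamma<\frac12$ and $q\ge0$,*

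$$\kappa(\gamma,q):=\int_0^\infty\lambda^{\gamma-1}e^{-q\lambda}m(\lambda)\,d\lambda>0.$$

*Moreover, $\kappa(0,0)=\frac13$.*

*Proof.* The integral converges absolutely by Lemma 4. For $q>0$, define $x>0$ by $q=x-1+e^{-x}$. Lagrange's series gives

$$\sum_{k\ge0}\frac{y(y+k)^{k-1}}{k!}e^{-(1+q)k}=\exp(ye^{-x}).$$

We use $\mathbb E|\Pi_\lambda-\lambda|=2\sum_k(\lambda-k)^+e^{-\lambda}\lambda^k/k!$ and substitute $\lambda=k+y$ in the $k$th term. This yields

$$\int_0^\infty e^{-q\lambda}\,\mathbb E|\Pi_\lambda-\lambda|\,\frac{d\lambda}\lambda=2\int_0^\infty e^{-(1+q-e^{-x})y}\,dy=\frac2x .$$

Thus $\kappa(0,q)=2/\sqrt{2q}-2/x$, which tends to $\frac13$ as $q\to0$. Differentiation in $q$ gives

$$K(q):=\int_0^\infty e^{-q\lambda}m(\lambda)\,d\lambda=\frac2{(2q)^{3/2}}-\frac2{x^2(1-e^{-x})}.$$

Hence $K(q)>0$ is equivalent to

$$x^{4/3}(1-e^{-x})^{2/3}>2(x-1+e^{-x}). \tag{5}$$

Both sides vanish at $0$. With $Q=x/(e^x-1)$, the ratio of their derivatives is $\frac13(Q+2)(Q+x)^{1/3}$, which tends to $1$ as $x\to0$. The logarithmic derivative of this ratio is

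$$\frac{2+2Q-4Q^2-3xQ}{3x(Q+2)}.$$

Its numerator, multiplied by $(e^x-1)^2$, equals

$$2(e^x-1)^2+(2x-3x^2)(e^x-1)-4x^2=\sum_{n\ge5}(2^{n+1}-3n^2+5n-4)\frac{x^n}{n!}>0.$$

This proves (5). Finally, by Fubini's theorem,

$$\kappa(\gamma,q)=\frac1{\Gamma(1-\gamma)}\int_0^\infty y^{-\gamma}K(q+y)\,dy>0.\qquad ∎$$

## 4. Analysis of the Convergence Rate

### 4.1. Separating the Corner of the Absolute Value

Let $\nu$ be a measure on $(0,1)$ with finite mass $|\nu|$, and let $t\in\mathbb R$. Set

$$\tau=(1+|t|)(1+|\nu|),\qquad\varepsilon=\tau^{-2},\qquad \omega_N(\nu)=h^2+\int\min(h,h^2/\sigma)\,d\nu.$$

Fix an even $C^\infty$ function $\psi$ with $\psi(x)=|x|$ for $|x|\ge1$. The function $|x|-\psi(x)$ has compact support, and its second derivative is a finite measure. Therefore

$$|x|-\varepsilon\psi(x/\varepsilon)=\int e^{i\theta x}r_\varepsilon(\theta)\,d\theta,\qquad |r_\varepsilon(\theta)|\le C\min(\varepsilon^2,\theta^{-2}), \tag{6}$$

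with $r_\varepsilon$ real and even. In particular, $\int|r_\varepsilon|\le C\varepsilon$.

For a càdlàg function $x$ on $[0,1]$, with supremum norm $\|x\|$, write

$$\int|x|\,d\nu=A(x)+R(x),\qquad A(x)=\int\varepsilon\psi(x(u)/\varepsilon)\,\nu(du).$$

By (6), for $p\ge1$,

$$R(x)^p=\int\cos\ell(x)\prod_{j=1}^pr_\varepsilon(\theta_j)\,d\theta_j\,\nu(du_j),\qquad \ell(x)=\sum_{j=1}^p\theta_jx(u_j). \tag{7}$$

For $p=0$ we put $\ell=0$. With each such linear form we associate the numbers

$$\Theta=\sum|\theta_j|,\qquad v^2=\mathbb E\,\ell(Y)^2,\qquad w^2=N\big(1-|\mathbb Ee^{ih\ell(Y)}|^2\big).$$

If $Y'$ is an independent copy of $Y$, built from $U'$, then

$$w^2=N\,\mathbb E\big[1-\cos\big(h\ell(Y)-h\ell(Y')\big)\big]. \tag{8}$$

Hence $w\le\min(v,\sqrt N)$. Moreover, $v\le2w$ when $h\Theta\le1$.

We work with the three even functionals

$$\Psi_0=e^{itA},\qquad\Psi_1=e^{itA}-1,\qquad\Psi_2=e^{itA}-1-itA.$$

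For $a\ge1$, the Fréchet derivatives of $A$ are

$$D^aA(x)[y_1,\dots,y_a]=\varepsilon^{1-a}\int\psi^{(a)}(x/\varepsilon)\,y_1\cdots y_a\,d\nu. \tag{9}$$

The chain rule therefore gives, with an absolute constant,

$$\|D^a\Psi_j(x)\|\le C|t|^j\tau^{76}(1+\|x\|)^2,\qquad 0\le a\le38,\quad j=0,1,2. \tag{10}$$

No attempt is made to keep the powers of $\tau$ small.

### 4.2. Two Decay Estimates

A *mixed sum* is a process

$$W=h(Y_1+\dots+Y_n+B_1+\dots+B_{n'}),\qquad N-2\le n+n'\le N,$$

where the $B_i$ are Brownian bridges and all summands are independent. In law, both $\alpha_N$ and $B$ are mixed sums. The first estimate gives decay in $w$.

**Lemma 6.** *Let $W$ be a mixed sum, $0\le a\le6$ and $j\in\{0,1,2\}$. Let $y,y_1,\dots,y_a$ be deterministic, with $\|y_i\|\le1$. Then, with an absolute constant,*

$$\big|\mathbb E\,D^a\Psi_j(W+y)[y_1,\dots,y_a]\,e^{\pm i\ell(W)}\big|\le C|t|^j\tau^{76}(1+\|y\|)^2(1+w)^{-16}.$$

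*Proof.* Let $S$ be any part of $W$ with $n_0$ summands. The Dvoretzky–Kiefer–Wolfowitz inequality and its Gaussian counterpart give $\mathbb E\|S\|^k\le C_k(n_0/N)^{k/2}$. For $w<128$ the assertion thus follows from (10).

Let $w\ge128$. Take from $W$ disjoint blocks $S_1,\dots,S_{32}$, each with $n_0=\lceil N/w\rceil$ summands, and call the rest $W_0$. Expand $D^a\Psi_j$ around $W_0+y$ in the increment $S_1+\dots+S_{32}$, up to degree 31. By (10), the mean modulus of the remainder satisfies the asserted bound.

By multilinearity, the Taylor polynomial is a bounded number of terms, each of which omits some block $S_k$. That block enters only through the independent factor $e^{\pm i\ell(S_k)}$. Since $w\le v$, a summand of either type has characteristic function of modulus at most $e^{-w^2/(2N)}$ at $\ell$. Hence $|\mathbb Ee^{\pm i\ell(S_k)}|\le e^{-w/2}$. The other factors are bounded in mean by (10). ∎

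The second estimate gives decay in $t$. It is here that we need the density.

**Lemma 7.** *Fix integers $k,p\ge1$. Let $|t|\ge1$ and $b=\min(|t|,N^{1/4})^{-1/2}$. Let $\tilde A(x)$ be either $\int|x|\,d\mu$ or, if $\mu$ is finite, the functional $A$ with $\nu=\mu$. Then*

$$\big|\mathbb E\,e^{it\tilde A(W+y)}\,\Xi\big(W(u_1),\dots,W(u_p)\big)\big|\le Cb^k$$

*for all mixed sums $W$, points $u_j$, measurable $\Xi$ with $|\Xi|\le1$, and deterministic $y$ with $\|y\|\le N^{-1/4}$. The constant depends only on $F,k,p$.*

*Proof.* We may assume that $b$ is small. Fix $4k+p$ distinct Lebesgue points $z_i$ of $f$ with $f(z_i)>0$. Put

$$C_i=[z_i,z_i+b],\qquad I_i=(F(z_i),F(z_i+b)).$$

The intervals $I_i$ are disjoint, and their lengths are of order $b$. Keep $4k$ of them which contain no $u_j$.

Given $\xi\in C_i$, the density of $(\xi-z_i)/b$ tends in $\mathcal L_1$ to the uniform density as $b\to0$. So it is at least $\frac12$ on a set of measure at least $\frac12$. Its variance is therefore at least $c$, and its characteristic function $\chi_i$ satisfies

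$$1-|\chi_i(\theta)|\ge c\min(\theta^2,1). \tag{11}$$

Indeed, $1-|\chi_i(\theta)|^2$ is the mean of $1-\cos\theta(x-x')$ over two independent copies. For fixed $x'$, this quantity exceeds $c\min(\theta^2,1)$ outside a set of $x\in(0,1)$ of measure $\frac14$.

Let the $\sigma$-field $\mathcal H$ record the Gaussian part of $W$ outside $\bigcup I_i$. For each $U_j$, let it also record the interval $I_i$ containing $U_j$, or the value of $U_j$ if there is no such interval. Then $\Xi$ is $\mathcal H$-measurable. Up to an $\mathcal H$-measurable term, $\tilde A(W+y)$ is the sum of the contributions $V_i$ of $z\in C_i$. These are conditionally independent.

Consider the events

$$E_i=\{|W(F(z_i))|>3b^{1/4}\}\in\mathcal H,\qquad O_i=\Big\{\sup_{u\in\bar I_i}|W(u)-W(F(z_i))|>b^{1/4}\Big\}.$$

We have $\|y\|\le b^{1/4}$ and, in the smoothed case, $\varepsilon\le b^{1/4}$. So on $E_i\setminus O_i$,

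$$V_i=\pm V_i^0,\qquad V_i^0=\int_{C_i}(W+y)(F(z))\,dz,$$

with an $\mathcal H$-measurable sign. The quantity to be estimated is therefore at most

$$P\Big(\bigcap_i E_i^c\Big)+\sum_i\Big(2P(O_i)+\mathbb E\big|\mathbb E[e^{itV_i^0}\mid\mathcal H]\big|\Big).$$

We bound these three kinds of terms in turn.

*First term.* One of $n,n'$ is at least $N/3$. If it is $n$, the point probabilities of the multinomial counts determined by the points $F(z_i)$ are at most $Ch^{4k}$. If it is $n'$, the Gaussian part at these points has a bounded joint density. Conditioning on the other part, we obtain

$$P\Big(\bigcap E_i^c\Big)\le C(b^{1/4}+h)^{4k}\le Cb^k.$$

*Second term.* The increments of $W$ from $F(z_i)$ are distributed as $W$ started from $0$, and $W(u)/(1-u)$ is a martingale. Since $Nb\ge1$, the inequalities of Doob and Rosenthal bound the $4k$th moment of the supremum in $O_i$ by $Cb^{2k}$. Hence $P(O_i)\le Cb^k$.

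*Third term.* Up to an $\mathcal H$-measurable term, $V_i^0$ equals $-h\sum_{U_j\in I_i}F^{-1}(U_j)$ plus an independent centred normal variable. The variance of the latter is

$$(n'/N)\,|I_i|\operatorname{Var}(\xi\mid\xi\in C_i)\ge cb^3n'/N.$$

The number of $U_j$ in $I_i$ is binomial. By (11), the third term is at most

$$\big(1-|I_i|(1-|\chi_i(thb)|)\big)^n\,e^{-ct^2b^3n'/N}\le e^{-c\min(t^2b^3,\,Nb)}\le e^{-c/b}.\qquad ∎$$

Take $W=\alpha_N$, and then $W=B$ with $N\to\infty$. For every $k$ and $|t|\ge1$ we obtain

$$|\hat G_N(t)|\le C_k\min(|t|,N)^{-k},\qquad|\hat G(t)|\le C_k|t|^{-k}. \tag{12}$$

All derivatives of $\hat G$ are bounded, so by interpolation they too decrease faster than any power. Thus $G'$ is a Schwartz function.

### 4.3. Finite Weight Measures

**Lemma 8.** *Let $\Psi\in\{\Psi_0,\Psi_1,\Psi_2\}$, and fix $\ell$. Suppose that*

$$\big|\mathbb E\,D^a\Psi(W+y)[y_1,\dots,y_a]\,e^{\pm i\ell(W)}\big|\le M(1+\sqrt N\|y\|)^{47}(1+w)^{-8} \tag{13}$$

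*for all $W,a,y,y_i$ as in Lemma 6. Then $H=\Psi\cos\ell$ satisfies*

$$|\mathbb EH(\alpha_N)-\mathbb EH(B)|\le CM\min\{1,h^2(1+\Theta^2)\}\,(1+w)^{-2},$$

*with an absolute constant.*

*Proof.* If $h\Theta>1$, apply (13) with $a=0$ and $y=0$ to both expectations.

Let $h\Theta\le1$, so that $v\le2w$. Put $M_1=M(1+\Theta^2)(1+w)^{-2}$. Let $Z$ be a copy of $Y$ or of $B$, with $W,Y,Z$ independent. We have

$$\mathbb E|\ell(Y)|^3\le\Theta v^2,\qquad \mathbb E\ell(Y)^4\le\Theta^2v^2,$$

and $\ell(B)$ is normal with variance $v^2$. Condition on $Y$ and $Z$, and use the Leibniz rule and (13). For $0\le s\le1$ this gives

$$\begin{aligned}&|\mathbb E D^4H(W+shZ)[Z^4]|+|\mathbb ED^6H(W+shZ)[Y^3,Z^3]|\\&\qquad\le CM(1+\Theta^2)(1+v)^6(1+w)^{-8}\le CM_1.\end{aligned} \tag{14}$$

Now replace the summands of $\alpha_N$ by bridges, one at a time. Let

$$W_j=h(Y_1+\dots+Y_{j-1}+B_{j+1}+\dots+B_N).$$

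The processes $Y$ and $B$ have the same mean and covariance, and $B$ is symmetric. Taylor's formula with integral remainder and (14) yield

$$\mathbb EH(\alpha_N)-\mathbb EH(B)=\frac{h^3}6\sum_{j=1}^N\mathbb EH_3(W_j)+O(Nh^4M_1),$$

where $H_3(x)=\mathbb ED^3H(x)[Y^3]$.

Since $H$ is even, $H_3$ is odd. Its mean therefore vanishes once every $Y_i$ in $W_j$ is replaced by a bridge. We make these replacements one at a time, now with a remainder of third order. By (14), $|\mathbb EH_3(W_j)|\le CNh^3M_1$. The total error is at most $C(N^2h^6+Nh^4)M_1\le Ch^2M_1$. ∎

Let $\hat G_N^\nu$, $\hat G^\nu$ and $\delta_N^\nu$ be defined with $\nu$ in place of $\mu$. By (2) and (3),

$$|\delta_N^\nu|\le C\omega_N(\nu). \tag{15}$$

**Proposition 9.**

1. *For every finite $\nu$ and every $t$, with an absolute constant,*
$$|\hat G_N^\nu(t)-\hat G^\nu(t)+it\delta_N^\nu|\le Ct^2\tau^{76}\omega_N(\nu).$$
2. *If $\mu$ is finite and $1\le|t|\le N^{1/4}$, then*
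$$|\hat G_N(t)-\hat G(t)|\le C|t|^{-1}\omega_N(\mu).$$

*Proof.* We first integrate the bound of Lemma 8. Put $\mathcal I_0=h^2$ and, for $p\ge1$,

$$\mathcal I_p=\int\min\{1,h^2(1+\Theta^2)\}(1+w)^{-2}\prod_{j=1}^p|r_\varepsilon(\theta_j)|\,d\theta_j\,\nu(du_j).$$

Fix all variables except $\theta_1$. In (8), keep only the event that $u_1$ separates $U$ and $U'$. We get

$$w^2\ge2N\sigma^2(u_1)\big(1-\varrho\cos(h\theta_1+\zeta)\big)\ge N\sigma^2(u_1)\big(1-\cos(h\theta_1+\zeta)\big),$$

where $\varrho\in[0,1]$ and $\zeta\in\mathbb R$ do not depend on $\theta_1$. Substitute $x=h\theta_1$, use (6), and sum over the periods of the cosine:

$$\begin{aligned}\int\frac{\min(1,h^2\theta_1^2)}{(1+w)^2}|r_\varepsilon(\theta_1)|\,d\theta_1&\le Ch\int\frac{\min(1,x^{-2})\,dx}{1+N\sigma^2(u_1)(1-\cos(x+\zeta))}\\&\le C\min\big(h,\,h^2/\sigma(u_1)\big).\end{aligned}$$

This bound is uniform in the other variables, even when some of the points $u_j$ coincide. We also have

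$$\min\{1,h^2(1+\Theta^2)\}\le h^2+p\sum_j\min(1,h^2\theta_j^2),$$

and $\varepsilon|\nu|\le1$. It follows that

$$\mathcal I_p\le C^p(\varepsilon|\nu|)^{p-1}\omega_N(\nu),\qquad p\ge1. \tag{16}$$

Note that $|t|\varepsilon|\nu|\le1/\tau$.

*Assertion 1.* We use the identity

$$e^{it(A+R)}-1-it(A+R)=\Psi_2+it\Psi_1R+\Psi_0\sum_{p\ge2}\frac{(itR)^p}{p!}.$$

The series converges uniformly, because $R$ is bounded. By Lemma 6, $\Psi_j$ satisfies (13) with $M=C|t|^j\tau^{76}$. By (7), Lemma 8 and (16), the means at $\alpha_N$ and at $B$ differ by at most

$$C\tau^{76}\Big(t^2\mathcal I_0+t^2\mathcal I_1+\sum_{p\ge2}\frac{|t|^p}{p!}\mathcal I_p\Big)\le Ct^2\tau^{76}\omega_N(\nu).$$

*Assertion 2.* Now $\nu=\mu$, and $\tau$ is of order $|t|$. We use $e^{it(A+R)}=\Psi_0\sum_{p\ge0}(itR)^p/p!$. As above, the terms with $p\ge79$ contribute at most

$$C\tau^{76}|t|\,\omega_N(\mu)\sum_{p\ge79}\frac{C^p\tau^{1-p}}{p!}\le C\tau^{-1}\omega_N(\mu).$$

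Let $p\le78$ and $a\le6$. By (9), $D^a\Psi_0(x)[y_1,\dots,y_a]$ is $\Psi_0(x)$ times a mixture of bounded functions of at most six values of $x$. The total weight of this mixture is at most $C\tau^{12}$.

If $\|y\|\le N^{-1/4}$, Lemma 7 with $84$ points and $k=184$ bounds the left side of (13) by $C\tau^{-80}$. If $\|y\|>N^{-1/4}$, then $\sqrt N\|y\|>|t|$, and we use the trivial bound $C\tau^{12}$. In both cases the left side of (13) is at most

$$C\tau^{-80}(1+\sqrt N\|y\|)^{92}.$$

The geometric mean of this bound and the bound of Lemma 6 gives (13) with $M=C\tau^{-2}$. By Lemma 8 and (16), the terms with $p\le78$ contribute at most $C\tau^{-2}|t|\,\omega_N(\mu)$. ∎

### 4.4. Distributions with All Moments Finite

When the error comes mainly from the tails, its leading term is a shift by $\delta_N$.

**Proposition 10.** *Let $\frac12\le\beta<1$, and suppose that $J(d)=O(d^{\beta'})$ for every $\beta'<\beta$. Then, for every $\eta>0$,*

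$$\sup_x|G_N(x)-G(x)-\delta_NG'(x)|=O\big(N^{-(2\beta+1)/3+\eta}\big).$$

By (T1), the assumption with $\beta=\frac12$ means that all moments of $\xi$ are finite. Note also that $(2\beta+1)/3>\beta$.

*Proof.* Let $d=N^{-2/3}$, and let $\nu$ be the restriction of $\mu$ to $\{\sigma^2>d\}$. Write $T_N=T_N'+T_N''$, where $T_N'=\int|\alpha_N|\,d\nu$, and split $T$ in the same way. Put

$$J_1(d)=\int\min(\sqrt d,\sigma)\,d\mu\ \ge J(d).$$

Let $f_1,f_2$ be functions of $U_1,\dots,U_N$. Suppose that replacing $U_i$ by $U_i'$ changes $f_j$ by at most $a_j(U_i,U_i')$. The decomposition into martingale differences gives

$$|\operatorname{Cov}(f_1,f_2)|\le\frac N2\,\mathbb E\,a_1(U,U')\,a_2(U,U').$$

The probability that both $u$ and $u'$ separate $U$ from $U'$ is at most $2\min(\sigma^2(u),\sigma^2(u'))$. Hence, for $\sigma^2(u)\le d$,

$$\big|\operatorname{Cov}\big(e^{itT_N'},|\alpha_N(u)|\big)\big|\le|t|\int\min(\sigma^2(u),\sigma^2)\,d\mu\le|t|\,\sigma(u)J_1(d).$$

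We expand $e^{itT_N''}$ to first order and use $\mathbb E(T_N'')^2\le J(d)^2$. This gives

$$\hat G_N(t)=\hat G_N^\nu(t)\,(1+it\,\mathbb ET_N'')+O\big(t^2J(d)J_1(d)\big).$$

This relation holds for every sample size and every $d$, with an absolute constant. Letting the sample size grow with $d$ fixed, we obtain the same relation for $\hat G$, $\hat G^\nu$ and $T''$.

We subtract the two relations and use

$$\mathbb ET''-\mathbb ET_N''=\delta_N-\delta_N^\nu,\qquad|\delta_N-\delta_N^\nu|\le J(d),\qquad|\hat G^\nu(t)-\hat G(t)|\le|t|J(d).$$

With Proposition 9 and (15), the result is

$$|\hat G_N(t)-(1-it\delta_N)\hat G(t)|\le C|t|\tau^{78}\omega_N(\nu)+Ct^2J(d)J_1(d). \tag{17}$$

Write $\preceq$ for an inequality valid up to a factor $C_\eta N^\eta$ for every $\eta>0$. Dyadic summation gives

$$|\nu|\preceq1,\qquad\omega_N(\nu)\preceq N^{-1}d^{\beta-1},\qquad J(d)J_1(d)\preceq d^{\beta+1/2}.$$

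The last two bounds both equal $N^{-(2\beta+1)/3}$.

It remains to apply Lemma 3 to $\tilde G=G+\delta_NG'$, whose transform is $(1-it\delta_N)\hat G$. We use (17) for $|t|\le N^{\eta'}$, with $\eta'>0$ small enough, and (12) for $N^{\eta'}<|t|\le N$. ∎

### 4.5. From the Bias Back to the Tails

**Proposition 11.** *Let $0<\beta<1$. If $\delta_N=O(N^{-\beta})$, then $J(d)=O(d^\beta)$.*

*Proof.* In this proof $N$ runs over all positive integers. Choose $\gamma\in(0,\frac12)$ with $\gamma>\beta-\frac12$. For $M\ge1$, put

$$K_M(u)=\sum_{N\ge1}N^{\gamma-1}e^{-N/M}m_N(u).$$

By (2) and the assumption,

$$\int K_M\,d\mu=\sum_{N\ge1} N^{\gamma-1/2}e^{-N/M}\delta_N=O(M^{\gamma+1/2-\beta}). \tag{18}$$

Write $d=\sigma^2(u)$. We distinguish three ranges.

First, by (3),

$$K_M(u)\ge c\sqrt d\,M^{\gamma+1/2}-CdM^{\gamma+1}.$$

So there is $c_0>0$ such that $K_M(u)\ge c\,\sigma(u)M^{\gamma+1/2}$ whenever $Md\le c_0$.

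Second, let $Md>c_0$, and put $q=1/(Md)\in[0,1/c_0]$. Then

$$d^\gamma K_M(u)=\int_0^\infty(N_\lambda d)^{\gamma-1}e^{-qN_\lambda d}\,m_{N_\lambda}(u)\,d\lambda,\qquad N_\lambda=\lceil\lambda/d\rceil.$$

By Lemma 4, the integrand is dominated by $C\min(\lambda^{\gamma-1/2},\lambda^{\gamma-3/2})$. As $d\to0$, the integral therefore tends to $\kappa(\gamma,q)$, uniformly in $q\in[0,1/c_0]$. This limit is continuous in $q$, and it is positive by Lemma 5. Hence $K_M(u)\ge0$ for $d\le d_0$, where $d_0$ does not depend on $M$.

Third, the set $\{\sigma^2>d_0\}$ has finite $\mu$-measure. On it, $|K_M|\le C\sum N^{\gamma-3/2}\le C$.

Together these bounds give

$$cM^{\gamma+1/2}J(c_0/M)\le\int K_M\,d\mu+C.$$

The assertion now follows from (18). ∎

## 5. Main Results

We first give the rate $1/N$ and the matching lower bound.

**Theorem 12.** *Let B.1 hold, and let the support of $F$ be bounded.*

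1. *There is a constant $C$, depending on $F$, such that*
$$\Delta_N\le C\int_{0<F<1}\min\Big\{\frac1{\sqrt N},\ \frac1{N\sqrt{F(1-F)}}\Big\}\,dz .$$
*In particular, $\Delta_N=o(N^{-1/2})$. Moreover, $\Delta_N=O(1/N)$ if*
$$\int_{0<F<1}\frac{dz}{\sqrt{F(z)(1-F(z))}}<\infty. \tag{19}$$
2. *If (19) holds and $f>0$ almost everywhere on $\{0<F<1\}$, then*
$$0<\liminf_{N\to\infty}N\Delta_N\le\limsup_{N\to\infty}N\Delta_N<\infty.$$

*Proof.* Apply Lemma 3 with $\tilde G=G$. For $|t|\le1$, use (15) and the first assertion of Proposition 9. For $1\le|t|\le N^{1/4}$, use its second assertion. For $N^{1/4}<|t|\le N$, use (12). We obtain $\Delta_N\le C\omega_N(\mu)$. The term $h^2$ in $\omega_N(\mu)$ is absorbed by the integral, which is at least $h^2|\mu|$. The bound $o(N^{-1/2})$ follows by dominated convergence. This proves assertion 1.

Under the assumptions of assertion 2, the measure $\sigma^{-1}d\mu$ is finite and absolutely continuous. The function $P_2(\{\cdot\})$ has mean zero and an absolutely convergent Fourier series. By the Riemann–Lebesgue lemma,

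$$\int P_2(\{Nu\})\,\sigma^{-1}(u)\,\mu(du)\to0.$$

Since $\sqrt N|m_N|\le C/\sigma$, relations (2) and (4) and dominated convergence give

$$N\delta_N\longrightarrow-\frac{J}{6\sqrt{2\pi}}\ne0. \tag{20}$$

Let $k_0$ be a smooth probability density with compact support in $(0,1)$. Then

$$g(x)=\int\frac{\sin tx}{t}\,k_0(t)\,dt$$

is a Schwartz function. By the first assertion of Proposition 9, uniformly in $M\ge1$,

$$M\big[\mathbb Eg(T_N/M)-\mathbb Eg(T/M)\big]=-\delta_N+O\Big(\frac1{MN}\Big).$$

The modulus of the left side is at most $M\Delta_N\int|g'|$. Hence

$$N|\delta_N|\le CMN\Delta_N+C/M.$$

Fixing $M$ large and using (20), we obtain the lower bound. ∎

The next theorem determines exactly when each intermediate power rate is available.

**Theorem 13.** *Let B.1 and B.2 hold, and let $\frac12<\beta<1$. The following statements are equivalent.*

1. $\Delta_N=O(N^{-\beta})$.
2. $J(d)=O(d^\beta)$ *as* $d\to0$.
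3. *The set $\{0<F<1\}$ is a bounded interval $(z_*,z^*)$, and there is $c>0$ such that, for all small $x>0$,*
$$F(z_*+x)\ge c\,x^{2/(2\beta-1)},\qquad 1-F(z^*-x)\ge c\,x^{2/(2\beta-1)}.$$

*Proof.* Statement 3 is another form of $\mu\{\sigma^2\le d\}=O(d^{\beta-1/2})$. So statements 2 and 3 are equivalent by (T2). By dyadic summation they imply $\omega_N(\mu)=O(N^{-\beta})$, and Theorem 12 gives statement 1.

Assume statement 1. Suppose that $\sup_N\mathbb ET_N^r<\infty$ for some $r\ge2$, which is true for $r=2$. For every $M>0$,

$$|\delta_N|=\Big|\int_0^\infty(G_N-G)\,dx\Big|\le M\Delta_N+CM^{1-r}.$$

Taking $M=N^{\beta/r}$ and using Proposition 11, we get $J(d)=O(d^{\beta(1-1/r)})$.

Since $\beta(1-\frac1r)>\frac12-\frac1{2r}$, fact (T1) gives $\mathbb E|\xi|^{2r}<\infty$. For $\xi=F^{-1}(U)$ we have $\int|Y|\,d\mu\le|\xi|+\mathbb E|\xi|$. The second inequality of Lemma 3, applied in $\mathcal L_1(\mu)$, then yields $\sup_N\mathbb ET_N^{2r}<\infty$.

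By induction, $J(d)=O(d^{\beta'})$ for every $\beta'<\beta$. Proposition 10 now applies, and its remainder is $o(N^{-\beta})$. Thus

$$|\delta_N|\max G'\le\Delta_N+o(N^{-\beta}).$$

One more application of Proposition 11 gives statement 2. ∎

For regular tails the error can be found with its constant. Put

$$\Lambda(d)=\operatorname{Leb}\{z:F(z)(1-F(z))>d\}.$$

**Theorem 14.** *Let B.1 and B.2 hold. Suppose that*

1. *$\Lambda$ is continuously differentiable for small $d>0$,*
2. *$a(d)=-d\,\Lambda'(d)$ is regularly varying at zero with index $\gamma\in[0,\frac12)$.*

*Then, uniformly in $x$,*

$$G_N(x)-G(x)=\kappa(\gamma,0)\,\frac{a(1/N)}{\sqrt N}\,\big(G'(x)+o(1)\big).$$

*Here $\kappa(\gamma,0)>0$ and $\kappa(0,0)=\frac13$.*

*Proof.* Let $u_\lambda$ solve $N\sigma^2(u_\lambda)=\lambda$. For a small fixed $d_0$, relations (2) and (3) give

$$\frac{\sqrt N\delta_N}{a(1/N)}=\int_0^{Nd_0}m_N(u_\lambda)\,\frac{a(\lambda/N)}{a(1/N)}\,\frac{d\lambda}\lambda+O\Big(\frac{N^{-1/2}}{a(1/N)}\Big).$$

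The last term tends to zero because $\gamma<\frac12$. The ratio in the integrand tends to $\lambda^\gamma$. By Potter's bounds it is at most $C\max(\lambda^{\gamma-\eta},\lambda^{\gamma+\eta})$, where we take $0<\eta<\frac12-\gamma$. By Lemma 4 and dominated convergence, the integral tends to $\kappa(\gamma,0)$, which is positive by Lemma 5.

For small $d$ we have $J(d)=\int_0^da(y)y^{-1/2}dy$. So Proposition 10 applies with $\beta=\frac12+\gamma$. Since $\delta_N=N^{-\beta+o(1)}$, its remainder is $o(\delta_N)$. ∎

## 6. Examples

Let $f$ be continuous and positive on $\{0<F<1\}$, and let $z_-<z_+$ solve $F(1-F)=d$. Then $\Lambda(d)=z_+-z_-$, and

$$a(d)\sim\frac{F(z_-)}{f(z_-)}+\frac{1-F(z_+)}{f(z_+)}\qquad(d\to0).$$

Write $g_*=\max G'$, which depends on $F$. The first row of the table follows from Theorem 12, and the others from Theorem 14.

| Distribution | $\Delta_N$ |
|---|---|
| Beta$(p,p)$ with $0<p<2$, including the uniform | $\asymp N^{-1}$ |
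| Beta$(p,p)$ with $p>2$ | $\asymp N^{-1/2-1/p}$ |
| Standard normal | $\sim\frac{\sqrt2}{3}\,g_*\,(N\log N)^{-1/2}$ |
| Standard exponential | $\sim\frac13\,g_*\,N^{-1/2}$ |
| Weibull with shape $c>0$ and scale $1$ | $\sim\frac1{3c}\,g_*\,(\log N)^{1/c-1}N^{-1/2}$ |

Theorem 1 assigns the same rate to all these distributions. The table separates them. In particular, the Weibull laws with $c=0.8$ and $c=0.6$ simulated in [10] approach their limits more slowly than the normal benchmark, and the second is the slower one.

For the uniform distribution, the first row says that the distribution of $\int_0^1|\alpha_N(u)|\,du$ approaches that of $\int_0^1|B(u)|\,du$ at the exact order $1/N$.

The density in B.1 cannot simply be dropped. A two-point distribution satisfies (19), but then $G_N$ has jumps of order $N^{-1/2}$, while $G$ is continuous.

## 7. Conclusion

For independent samples from a one-dimensional absolutely continuous distribution, the limit theorem used in [10] can hold with an error much smaller than $N^{-1/2}$. Under (19) the error is $O(1/N)$, and for almost everywhere positive densities this cannot be improved. The rates $N^{-\beta}$ with $\frac12<\beta<1$ are characterized by the mass near the ends of the support. None of them is possible for unbounded support, whether the tails are normal, Weibull or Pareto.

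The constants depend on $F$. Condition (19) has been shown only to be sufficient for the rate $1/N$, and we do not claim that the remainder in Proposition 10 is optimal. Dependent samples and several random factors are not treated here.

## References

[1] A. de Acosta: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.* **9** (1981), 157–161.

[2] S. Albeverio and R. Høegh-Krohn: *Mathematical Theory of Feynman Path Integrals.* Lecture Notes in Mathematics 523, Springer, Berlin 1976.

[3] E. del Barrio, E. Giné and C. Matrán: Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** (1999), 1009–1071.

[4] V. Bentkus, F. Götze and R. Zitikis: Asymptotic expansions in the integral and local limit theorems in Banach spaces with applications to $\omega$-statistics. *J. Theoret. Probab.* **6** (1993), 727–780.

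[5] S. Bobkov and M. Ledoux: One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261** (2019), no. 1259.

[6] M. Csörgő and L. Horváth: On the distributions of $L_p$ norms of weighted uniform empirical and quantile processes. *Ann. Probab.* **16** (1988), 142–161.

[7] P. Diaconis and S. Zabell: Closed form summation for classical distributions: variations on a theme of de Moivre. *Statist. Sci.* **6** (1991), 284–302.

[8] F. Götze: Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50** (1979), 333–355.

[9] F. Götze: On Edgeworth expansions in Banach spaces. *Ann. Probab.* **9** (1981), 852–859.

[10] M. Houda and V. Kaňková: Empirical estimates in economic and financial optimization problems. *Bulletin of the Czech Econometric Society* **19** (2012), 50–69.

[11] I. A. Ibragimov: On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables. *Theory Probab. Appl.* **11** (1966), 559–579.

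[12] J. Komlós, P. Major and G. Tusnády: An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** (1975), 111–131.

[13] V. V. Petrov: *Sums of Independent Random Variables.* Springer, Berlin 1975.

[14] W. Xia: Distribution-free testing of linear type. Preprint, arXiv:2608.30074, 2026.
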